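# The Utility of Out-of-Distribution Machine Unlearning from a Partial Forget Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning is often proposed as a way to repair models trained on corrupt data. Existing certified guarantees assume that the request lists every corrupt sample. We ask what can be achieved when it lists only a random $k$ of the $f$ outliers among $n$ samples. For smooth strongly convex losses and unlearning budget $\varepsilon\le d$, we show that the minimax squared error is of order
$$\frac1n\left(\sqrt{\frac{f(f-k)}{k+1}}+\frac{f-k}{1+\varepsilon}\right),$$
independently of the dimension $d$. The first term is statistical: reporting any fixed share of the outliers reduces their effective number from $f$ to $\sqrt f$. The second is the price of the certificate. Retraining and Gaussian output perturbation both remain at $(f-k)/n$. We attain the optimal rate with a first-order algorithm that perturbs the weights of the retained samples. If reported samples are certified individually, a constant budget suffices to remove the second term.

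## 1 Introduction

A deletion request can protect a person's privacy, or it can remove data that harm the model. Certified unlearning handles both cases by requiring the result to resemble a model trained without the deleted data (Ginart et al., 2019). Allouah et al. (2025b) formalized the second case as *out-of-distribution* unlearning. An adversary adds $f$ arbitrary samples to a clean dataset, and all of them are later deleted. They showed that robust training followed by noisy fine-tuning recovers the clean error $O(1/n)$, in time independent of the outliers.

In that setting certification and repair have the same goal, because the retain set is clean. In practice only some corrupt samples are discovered (Goel et al., 2024), and the two goals then conflict. The reported samples reveal what the unreported ones look like, while the certificate limits their influence on the model. How much is a partial forget set worth, and how much of that value survives certification?

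**Contributions.** We answer both questions for uniformly random reports, when $f/n$ is at most a constant multiple of the inverse condition number. Our upper and lower bounds on the parameter error match up to universal constants. They interpolate between robust estimation ($k=0$) and complete out-of-distribution unlearning ($k=f$).

The usual certification mechanism provably cannot attain this rate. Our algorithm first estimates the clean model by over-subtracting the reported samples. It then steers robust gradient descent on the retain set toward that estimate, through noisy sample weights. We also treat individual certificates, and outliers that are never reported.

### 1.1 Related Work

**Certified unlearning.** Neel et al. (2021), Sekhari et al. (2021) and Allouah et al. (2025b) approximate the empirical risk minimizer of the retain set and add Gaussian noise. Van Waerebeke et al. (2026) use forget gradients to reach the retain minimizer faster. One unreported outlier can move that minimizer arbitrarily far.

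The closest result is by Regehr et al. (2026), who determine the minimax risk, up to the condition number, when *clean* samples are deleted. They show that the budget can be spent to beat retraining, but only once $\varepsilon\gtrsim d$. In our problem the gain begins at constant $\varepsilon$. Our second lower bound follows their idea of making many instances share a retain set. Heinzler et al. (2026) exploit the freedom to calibrate noise to the retain set, as we do.

**Learning from partially identified outliers.** Goel et al. (2024) introduced corrective unlearning and observed experimentally that retraining fails unless most corrupt samples are identified. We know of no minimax analysis of that problem. The rate $f/n$ at $k=0$ is classical (Lai et al., 2016). Charikar et al. (2017) study the opposite side information, a few verified clean samples. Random reports, a known outlier proportion and subtraction by inverse probability weights come from positive-unlabeled learning (Elkan and Noto, 2008; du Plessis et al., 2015).

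**Algorithmic tools.** We clip gradients at an order statistic of their norms, as in Allouah et al. (2025a). Shaping and filtering noise with a publicly known set is standard for private linear queries (Nikolov et al., 2013; Bassily et al., 2020). Here the retain gradients define that set, and it changes at each iteration.

## 2 Problem Statement

Each loss $\ell(\cdot\,;z)\colon\mathbb R^d\to\mathbb R$, $z\in\mathcal Z$, is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu$. The population risk $\mathcal L(\theta):=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z)$ has minimizer $\theta^\star$. We assume that, for some $\sigma>0$,
$$\mathbb E_{z\sim\mathcal D}\|\nabla\ell(\theta^\star;z)\|^2\le\sigma^2.\tag{1}$$
Datasets are multisets. The training procedure $\mathcal A$ and the unlearning procedure $\mathcal U$ know $n,f,\sigma,\mu,L$. As in the algorithms of Allouah et al. (2025b), $\mathcal U$ may read the retain set $\mathcal S_r:=\mathcal S\setminus\mathcal S_f$. We use their certificate.

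**Definition 1.** For $q>1$, the pair $(\mathcal U,\mathcal A)$ satisfies *$(q,\varepsilon)$-approximate unlearning* on $(\mathcal S,\mathcal S_f)$ if
$$\mathrm D_q\big(\mathcal U(\mathcal S_f,\mathcal A(\mathcal S))\,\big\|\,\mathcal U(\varnothing,\mathcal A(\mathcal S_r))\big)\le\varepsilon,\tag{2}$$
where $\mathrm D_q(P\|Q):=\frac1{q-1}\ln\mathbb E_Q(dP/dQ)^q$.

We call the second argument the *reference model*. A pair has *budget* $\varepsilon$ if (2) holds for the Kullback–Leibler divergence whenever $|\mathcal S|=n$ and $|\mathcal S_f|=k$. This follows from $(q,\varepsilon)$-unlearning for one $q$, and from $(q,q\varepsilon)$-unlearning for all $q$.

**Definition 2.** Let $0\le k<f<n$. Draw a clean set $\mathcal S_c\sim\mathcal D^{n-f}$. An adversary who sees it adds a set $\mathcal S_o$ of $f$ outliers, giving $\mathcal S=\mathcal S_c\cup\mathcal S_o$. The forget set $\mathcal S_f$ consists of $k$ outliers drawn uniformly without replacement. The *partial out-of-distribution error* is
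$$\mathrm{Err}(\mathcal U,\mathcal A):=\mathbb E_{\mathcal S_c}\ \sup_{\mathcal S_o}\ \mathbb E_{\mathcal S_f,\,\mathcal U,\,\mathcal A}\,\big\|\mathcal U(\mathcal S_f,\mathcal A(\mathcal S))-\theta^\star\big\|^2 .$$

The corresponding excess population risk lies between $\frac\mu2\mathrm{Err}$ and $\frac L2\mathrm{Err}$. Throughout, we write
$$N:=n-f,\qquad m:=f-k,\qquad h:=\sqrt{\frac{fm}{k+1}},\qquad \eta^2:=\frac{\sigma^2}{\mu^2N}.$$
Thus $N$ counts clean samples, $m$ counts unreported outliers, and $\eta^2$ is the error scale on clean data. Note that $h\ge\sqrt m\ge1$. Robust training against $f$ outliers has error of order $f\eta^2$, so we call $\mathrm{Err}/\eta^2$ the *effective number of outliers*.

## 3 Limits of Unlearning from a Partial Forget Set

Our lower bounds hold for mean estimation, with no restriction on time or storage.

**Theorem 1.** *Let $0\le k<f\le n/2$, $\mathcal Z=\mathbb R^d$ and $\ell(\theta;z)=\frac\mu2\|\theta-z\|^2$. There is a universal $c>0$ such that, with suprema over distributions satisfying (1):*

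1. *Every pair has $\sup_{\mathcal D}\mathrm{Err}\ge c\,\eta^2h$.*
2. *Every pair with budget $\varepsilon\in[0,d]$ has $\sup_{\mathcal D}\mathrm{Err}\ge c\,\eta^2\frac m{1+\varepsilon}$.*

For the first bound, the reports reveal the number of outliers at a given location only up to about $h$. The discrepancy could consist of clean tail samples. For the second, we mix clean and corrupt samples at about $1+\varepsilon$ locations. The retain set hides the proportions, and the budget is too small to transmit them all.

At $\varepsilon=0$, the theorem says that retraining leaves $\Omega(m)$ effective outliers, however robust the training procedure is. Output perturbation does no better, even with a large budget.

**Corollary 1.** *In the setting of Theorem 1, suppose that both models in (2) are Gaussian with covariance $\omega^2I_d$, where $\omega$ may depend on $\mathcal S_r$. If the pair has budget $\varepsilon\le d$, then $\sup_{\mathcal D}\mathrm{Err}\ge\frac c4\eta^2m$.*

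Both results are proved in Appendix B.

## 4 Optimal Unlearning via Noisy Reweighting

**Notation.** Let $\mathrm{clip}_\tau$ be the projection onto the centered ball of radius $\tau$, and put $a_x:=\sigma\sqrt{N/x}$. Take a dataset $\mathcal T$ of size $N+j$, with $1\le j\le f$, and a floor $a>0$. Let $\tau_{\mathcal T,a}(\theta)$ be the larger of $a$ and the $(2j+1)$-th largest norm $\|\nabla\ell(\theta;z)\|$, $z\in\mathcal T$. Define
$$\Phi_{\mathcal T,a}(\theta):=\frac1N\sum_{z\in\mathcal T}\mathrm{clip}_{\tau_{\mathcal T,a}(\theta)}\nabla\ell(\theta;z),\qquad\Phi_{\mathcal T}:=\Phi_{\mathcal T,a_j}.$$
For $k\ge1$, the *corrected field* lets each reported sample stand for $m/k$ unreported ones:
$$\Psi(\theta):=\Phi_{\mathcal S_r,a_h}(\theta)-\frac m{kN}\sum_{z\in\mathcal S_f}\mathrm{clip}_{a_h}\nabla\ell(\theta;z).$$
For a field $\Phi$, the routine $\mathrm{Solve}(\Phi,\theta)$ repeats $\theta\leftarrow\theta-\Phi(\theta)/L$ until $\|\Phi(\theta)\|\le\frac34\mu\rho$, where $\rho^2:=\frac{\min\{1,\varepsilon\}\eta^2}{4Nd}$.

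---

**Algorithm 1: Unlearning via Noisy Reweighting**

**Input:** budget $\varepsilon$, initial model $\theta_{\rm init}$, and noise level $s$ (zero until Section 5).

*Training:* $\mathcal A(\mathcal S)=\mathrm{Solve}(\Phi_{\mathcal S},\theta_{\rm init})$.

*Unlearning,* with $m=|\mathcal S_r|-N$ and $K=\lfloor2\kappa\varepsilon\rfloor$:

1. Set $\theta_0=\mathrm{Solve}(\Phi_{\mathcal S_r},\mathcal A(\mathcal S))+\mathcal N(0,\frac{\eta^2}dI_d)$.
2. If $\mathcal S_f\ne\varnothing$, compute the target $\tilde\theta=\mathrm{Solve}(\Psi,\mathcal A(\mathcal S))$.
3. For $t=0,\dots,K-1$:
   - Let $Y_t$ have as columns the clipped gradients in $\Phi_{\mathcal S_r}(\theta_t)$, divided by $N$. Thus $Y_t\mathbf 1=\Phi_{\mathcal S_r}(\theta_t)$.
   - Draw $\zeta_t\sim\mathcal N(0,s^2I_d)$ and $\xi_t\sim\mathcal N(0,4\kappa m\,I_{N+m})$ independently.
   - Let $u_t$ maximize $\langle Y_tu,\theta_t-\tilde\theta+\zeta_t\rangle$ over $\|u\|^2\le2m$. If $\mathcal S_f=\varnothing$, take $u_t=0$.
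   - Set $\theta_{t+1}=\theta_t-\gamma_tY_t(\mathbf 1+u_t+\xi_t)$, where $\gamma_t=\frac2{\mu(t+48\kappa)}$.

**return** $\theta_K$.

---

**Theorem 2.** *Let $\varepsilon>0$, $0\le k<f\le\frac n{50\kappa}$ and $s=0$. Algorithm 1 satisfies $(q,q\varepsilon)$-approximate unlearning for every $q>1$, every $\mathcal S$ of size $n$ and every $\mathcal S_f\subset\mathcal S$ of size $k$. The same holds with the arguments of (2) exchanged. Under (1),*
$$\mathrm{Err}(\mathcal U,\mathcal A)\le C\eta^2\Big(h+\frac m{1+\varepsilon}\Big)$$
*for a universal $C$, and the reference model has error at most $C\eta^2m$.*

*Count $O(d)$ time per gradient and put $\Lambda:=\log\frac{nd}{\min\{1,\varepsilon\}}$. For worst-case outliers, the expected time is*
$$\text{Training: }O\Big(nd\kappa\Big(\Lambda+\log\Big(1+\frac{\|\theta_{\rm init}-\theta^\star\|}\eta\Big)\Big)\Big),\qquad\text{Unlearning: }O\big(nd\kappa(\Lambda+\varepsilon)\big).$$
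*The working space is $O(n+d)$.*

The dimension disappears from the error because the noise acts on sample weights. Changing the weights by a vector of squared norm $O(m)$ suffices to reproduce the clean gradient approximately. The noise that hides this change enters the model through the clipped gradients, whose total squared norm does not depend on $d$.

| Method | Effective number of outliers |
|---|---|
| Empirical risk minimization on the retain set | unbounded |
| Any retraining, or Gaussian output perturbation | $\Omega(m)$ |
| Algorithm 1 | $O\big(h+\frac m{1+\varepsilon}\big)$ |
| Any pair with budget $\varepsilon$ | $\Omega\big(h+\frac m{1+\varepsilon}\big)$ |

*Table 1: Worst-case $\mathrm{Err}/\eta^2$ for $\varepsilon\le d$.*

For example, reporting one percent of the outliers gives $h\approx10\sqrt f$, whereas $m=0.99f$. The certificate term is at most $h$ once $\varepsilon\ge\sqrt k$, so a larger budget is never needed. The time bound does not depend on the values of the outliers, which rules out the slow-down attacks of Marchant et al. (2022) even when outliers remain.

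The result can also be read as a utility deletion capacity. Suppose half the outliers are reported, treat $\sigma,\mu,L$ as constants, and take a target risk $\alpha\gg1/n$. Within the range of both theorems, the largest tolerable $f$ is of order $\min\{(n\alpha)^2,(1+\varepsilon)n\alpha\}$. For retraining it is of order $n\alpha$.

Theorem 2 is proved in Appendix C.

## 5 Individual Certificates and Silent Outliers

Definition 1 hides the whole forget set at once, including the aggregate information needed for repair. If the reports come from different people, one may instead protect each report separately. This weaker requirement costs much less.

**Theorem 3.** *Let $1\le k<f\le\frac n{50\kappa}$ and $\varepsilon'\ge1/N$. Run Algorithm 1 with $\varepsilon=\sqrt k$ and $s^2=\frac{25Kh\eta^2}{k\varepsilon'}$. Consider two runs with the same retain set, whose forget sets differ by replacing one sample. Their outputs have Rényi divergence at most $q\varepsilon'$ for every order $q>1$. Under (1), for a universal $C$,*
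$$\mathrm{Err}(\mathcal U,\mathcal A)\le C\eta^2h\,(1+\kappa/\varepsilon').$$

For constant $\kappa$ and $\varepsilon'$, this matches the lower bound for uncertified procedures in every dimension.

Next we relax uniform reporting. The adversary may declare up to $r\le m$ outliers *silent*, and the forget set is drawn from the others. This also covers overestimating the number of outliers by at most $r$, since surplus clean samples can be counted as silent.

**Corollary 2.** *With up to $r$ silent outliers and $r$ known, Theorems 1 and 2 hold with $h+r$ in place of $h$, including in the algorithm.*

At $r=m$ the adversary chooses which outliers are reported, and nothing improves on robust retraining by more than a constant factor. The proofs are in Appendix D.

## 6 Conclusion

We determined the error of out-of-distribution unlearning when the forget set is a random sample of the outliers. Retraining can be polynomially suboptimal here, and a certificate with budget $\varepsilon$ permits an improvement by a factor of order at most $1+\varepsilon$.

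Three gaps remain. For the excess risk, our bounds match only up to a factor $\kappa$. Our algorithm requires $f/n\lesssim1/\kappa$ and a known $\sigma$. Finally, for $\varepsilon>d$, our proof gives a lower bound of order $\eta^2\frac mde^{-2\varepsilon/d}$ for the certificate term, which we do not match.

## Appendix Organization

Appendix A lists standard facts. Appendices B, C and D prove the results of Sections 3, 4 and 5. The symbol $\lesssim$ hides universal constants only.

## A Standard Facts

Let $F$ be $\mu$-strongly convex and $L$-smooth, and put $A=\langle\nabla F(x)-\nabla F(y),x-y\rangle$. Then $A\ge\mu\|x-y\|^2$, and $\|\nabla F(x)-\nabla F(y)\|^2\le LA$ (co-coercivity). The map $x\mapsto x-\nabla F(x)/L$ is $(1-1/\kappa)$-Lipschitz (Nesterov, 2018).

For Gaussians, $\mathrm D_q(\mathcal N(x,\omega^2I)\|\mathcal N(y,\omega^2I))=q\|x-y\|^2/(2\omega^2)$. Post-processing cannot increase $\mathrm D_q$. Bounds on conditional divergences that hold for every history add up under composition (Mironov, 2017).

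Suppose two parameters are at distance $\Delta$ and their observation laws are at total variation distance at most $\delta$. Then every estimator has mean squared error at least $(1-\delta)\Delta^2/4$ for one of them (Le Cam's bound).

## B Proofs of Theorem 1 and Corollary 1

The following comparison is known (see Dümbgen and Wellner, 2020). We include its short proof.

**Lemma 1.** *Make $b$ independent draws, each landing in cell $j$ with probability $p_j$, where $p:=\sum_jp_j\le\frac12$. The mass function of the cell counts is at most twice that of independent $\mathrm{Poi}(bp_j)$ variables.*

*Proof.* Given the total count $t\le b$, the two laws agree. Their ratio is therefore that of $\mathrm{Bin}(b,p)$ to $\mathrm{Poi}(bp)$ at $t$. Its logarithm is
$$b\ln(1-p)+bp+\sum_{i=0}^{t-1}\phi(i),\qquad\phi(x):=\ln\frac{1-x/b}{1-p}.$$
The function $\phi$ decreases and vanishes at $bp$. Hence the sum is at most $\phi(0)+\int_0^{bp}\phi=\phi(0)-b\ln(1-p)-bp$. Finally, $\phi(0)\le\ln2$. ∎

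*Proof of Theorem 1.* Rescale so that $\sigma=\mu=1$. Then $\eta^2=1/N$, the optimum is the mean, and $\mathbb E\|z\|^2\le1$ implies (1). We may randomize the outliers, since a supremum dominates an average.

**Statistical term.** We use one coordinate. For $0<\lambda\le N$, let $\mathcal D_0$ be the point mass at zero. Let $\mathcal D_1$ put mass $\lambda/N$ at $R=\sqrt{N/\lambda}$ and the rest at zero. The squared distance between the means is $\lambda/N$. Let $X$ count the clean samples at $R$. It is zero under $\mathcal D_0$ and has mean $\lambda$ under $\mathcal D_1$.

*Case $k>f/4$.* Take $\lambda=\sqrt m/2\ge h/4$. Make each outlier $0$ or $R$ by an independent fair coin. The forget set is then independent of the retain set, and has the same law under both hypotheses. The retain set contains $\mathrm{Bin}(m,\frac12)+X$ copies of $R$.

A unit shift changes a unimodal law on the integers by its largest mass in total variation. Here that mass is at most $1/\sqrt m$. The observation laws are thus at distance at most $\lambda/\sqrt m=\frac12$, and Le Cam's bound gives error at least $\lambda/(8N)$.

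*Case $k\le f/4$.* Take $\lambda=f/(20\sqrt{k+1})\ge h/20$. With probability at least $\frac34$ we have $X\le4\lambda\le f/5$. On this event, put $\lceil f/2\rceil-X$ outliers at $R$ and the others at zero. The dataset $\mathcal S$ then does not depend on $X$.

Reveal the reports one at a time. When $X=0$, the conditional probability that the next report equals $R$ lies in $[\frac14,\frac34]$. When $X=x\le4\lambda$, it differs from that probability by at most $4x/(3f)$. We bound each conditional divergence by the chi-squared divergence. The chain rule gives
$$\mathrm{KL}(\text{reports given }X=x\ \|\ \text{reports given }X=0)\le k\cdot\frac{16}3\Big(\frac{4x}{3f}\Big)^2\le\frac25 .$$
By Pinsker's inequality, the observation laws are at distance at most $\frac14+\frac12$. Le Cam's bound gives error at least $\lambda/(16N)$.

**Certificate term.** Fix an integer $1\le M\le d$, and put $\lambda=m/(2M)$ and $R=\sqrt{2N/m}$. Draw $v$ uniformly from $[0,1]^M$. Let $\mathcal D_v$ put mass $\lambda v_j/N$ at $R\mathbf e_j$, for $j\le M$, and the rest at zero. Its second moment is at most one, and its mean is $(\lambda R/N)v$. Draw the outliers independently, with mass $\lambda(1-v_j)/m$ at $R\mathbf e_j$ and the rest at zero.

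The retain set consists of $N$ clean draws and $m$ outlier draws. It is determined by its counts at the points $R\mathbf e_j$. Apply Lemma 1 to each group and convolve. For every $v$, the law of these counts is at most $4\,\mathrm{Poi}(\lambda)^{\otimes M}$.

Define a law $Q$, independent of $v$, by drawing counts from $\mathrm{Poi}(\lambda)^{\otimes M}$ and returning the reference model of the corresponding retain set. If the counts total more than $N+m$, return zero.

Let $\hat\theta$ be the unlearned model. Given $v$ and $\mathcal S_r$, its law is a mixture over $\mathcal S_f$. By convexity, its divergence from the reference model is at most $\varepsilon$. The chain rule and post-processing give
$$I(v;\hat\theta)\le\mathbb E_v\,\mathrm{KL}(P_{\hat\theta|v}\|Q)\le\ln4+\varepsilon .$$

The vector $v$ has differential entropy zero, and Gaussians maximize entropy at a given second moment. Hence every estimate $\hat v$ computed from $\hat\theta$ satisfies
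$$I(v;\hat\theta)\ge-\frac M2\ln\Big(\frac{2\pi e}M\,\mathbb E\|\hat v-v\|^2\Big).$$
Since $(\lambda R/N)^2=m/(2NM^2)$, we obtain
$$\sup_{\mathcal D}\mathrm{Err}\ge\frac m{4\pi eNM}\exp\Big(-\frac{2(\varepsilon+\ln4)}M\Big).\tag{3}$$
For $\varepsilon\le d$, the choice $M=\max\{1,\lceil\varepsilon\rceil\}$ makes this at least $m/(64\pi e^3N(1+\varepsilon))$. ∎

*Proof of Corollary 1.* Let $\theta^u$ and $\theta^r$ be the means of the unlearned and reference models. The budget gives $\|\theta^u-\theta^r\|^2\le2d\omega^2$. Therefore
$$\|\theta^r-\theta^\star\|^2\le4\big(\|\theta^u-\theta^\star\|^2+d\omega^2\big).$$
The parenthesis is the conditional error of the unlearned model. Returning $\theta^r$ has budget zero, so Theorem 1 applies to the left side. ∎

## C Proof of Theorem 2

The assumption on $f$ gives $f/N\le1/(49\kappa)$. Write $g_z(\theta)=\nabla\ell(\theta;z)$, let $F$ be the average loss on $\mathcal S_c$, and set
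$$\bar g:=\nabla F(\theta^\star),\qquad G(\theta):=\|\nabla F(\theta)\|+\|\bar g\|,\qquad W(\theta):=\max\Big\{\sigma^2,\frac1N\sum_{z\in\mathcal S_c}\|g_z(\theta)\|^2\Big\}.$$
Strong convexity gives $\mu\|\theta-\theta^\star\|\le G(\theta)$. With $c_z:=\min\{\|g_z(\theta^\star)\|,a_h\}$, define
$$B:=\frac1N\sum_{z\in\mathcal S_c}\big(\|g_z(\theta^\star)\|-c_z\big),\qquad V:=\frac1N\sum_{z\in\mathcal S_c}c_z^2,\qquad H:=\sqrt{\frac{2m}N}\,\big(\sqrt V-\sigma\big)_+ .$$
All these quantities depend on the clean set only.

**Lemma 2.** *We have $\mathbb E\|\bar g\|^2\le\sigma^2/N$, $\mathbb EW(\theta^\star)\le2\sigma^2$ and $\mathbb E[B^2+H^2]\le2h\sigma^2/N$.*

*Proof.* The first two bounds follow from (1) and $\mathbb Eg_z(\theta^\star)=0$. Since $(x-a)_+\le x^2/(4a)$, we have
$$\mathbb EB^2\le\Big(\frac{\sigma^2}{4a_h}\Big)^2+\frac{\sigma^2}N=\Big(\frac h{16}+1\Big)\frac{\sigma^2}N .$$
Next, $\mathbb EV\le\sigma^2$ gives $(\sqrt V-\sigma)_+\le|V-\mathbb EV|/(2\sigma)$. Also $\mathrm{Var}\,V\le a_h^2\sigma^2/N=\sigma^4/h$. Hence $\mathbb EH^2\le m\sigma^2/(2Nh)\le h\sigma^2/(2N)$. ∎

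**Lemma 3.** *Let $\Phi$ be $\Psi$ or any $\Phi_{\mathcal T,a}$. On every dataset,*
$$\|\Phi(\theta)-\Phi(\theta')\|\ge\tfrac34\mu\|\theta-\theta'\|,$$
*and $\Phi$ has a unique zero $\bar\theta$. The call $\mathrm{Solve}(\Phi,\theta)$ returns a point within $\rho$ of $\bar\theta$ after $O(\kappa\log(2+\kappa\|\theta-\bar\theta\|/\rho))$ iterations.*

*If $\mathcal T$ (or $\mathcal S_r$, for $\Psi$) contains $\mathcal S_c$, then $\Phi-\nabla F$ is $\frac\mu4$-Lipschitz. In that case every $\theta$ with $\|\Phi(\theta)\|\le\mu\rho$ satisfies*
$$G(\theta)\le\tfrac43\big(\mu\rho+\|\bar g\|+\|\Phi(\theta^\star)-\bar g\|\big).\tag{4}$$

*Proof.* On an arbitrary dataset, let any $N$ samples of $\mathcal T$ (or $\mathcal S_r$) play the role of $\mathcal S_c$.

The threshold is $L$-Lipschitz in $\theta$, because order statistics are $1$-Lipschitz for the maximum norm. Both $\mathrm{clip}_\tau g$ and $g-\mathrm{clip}_\tau g$ are $1$-Lipschitz in $g$ and in $\tau$. So each clipped gradient and each clipping residual is $2L$-Lipschitz in $\theta$.

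Now $N(\Phi_{\mathcal T,a}-\nabla F)$ is the sum of the $j$ clipped gradients outside $\mathcal S_c$, minus the residuals on $\mathcal S_c$. For any two points, at most $4j$ samples have a nonzero residual at either. Thus $\Phi_{\mathcal T,a}-\nabla F$ is $(10jL/N)$-Lipschitz. The last term of $\Psi$ adds $mL/N$. In all cases the constant is at most $11fL/N\le\mu/4$.

This gives the first inequality. It also shows that $\theta\mapsto\theta-\Phi(\theta)/L$ contracts by a factor $1-\frac3{4\kappa}$, and that $\Phi$ is $\frac54L$-Lipschitz. The claims on $\bar\theta$ and on $\mathrm{Solve}$ follow. Finally,
$$\|\nabla F(\theta)\|\le\|\Phi(\theta)\|+\|\Phi(\theta^\star)-\bar g\|+\tfrac\mu4\|\theta-\theta^\star\|,$$
and the last term is at most $G(\theta)/4$. This proves (4). ∎

**Lemma 4.** *(a) Let $\mathcal T\supset\mathcal S_c$ have size $N+j$. For every $\theta$,*
$$j\,\tau_{\mathcal T,a_j}(\theta)^2\le NW(\theta),\qquad\|\Phi_{\mathcal T}(\theta)-\nabla F(\theta)\|\le\tfrac52\sqrt{jW(\theta)/N}.$$
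*(b) If $k\ge1$, then $\mathbb E_{\mathcal S_f}\|\Psi(\theta^\star)-\bar g\|^2\le8B^2+8h\sigma^2/N$.*

*Proof.* Whenever a threshold $\tau$ exceeds its floor, at least $j$ clean gradients have norm at least $\tau$. This gives the first claim of (a). The clipped outliers therefore contribute at most $j\tau\le\sqrt{jNW(\theta)}$ to the sum. By Cauchy–Schwarz, the at most $2j$ clean residuals contribute at most $\sqrt{2jNW(\theta)}$. This proves (a).

For (b), let $\tau=\tau_{\mathcal S_r,a_h}(\theta^\star)$ and $y_z=\mathrm{clip}_{a_h}g_z(\theta^\star)$. The clean residuals have total norm at most $NB$. Clipping the unreported outliers at $a_h$ instead of $\tau$ changes their sum by at most $m(\tau-a_h)$. By the observation above, this is also at most $NB$. Hence
$$\|\Psi(\theta^\star)-\bar g\|\le2B+\frac{\|Z\|}N,\qquad Z:=\sum_{z\in\mathcal S_o}y_z-\frac fk\sum_{z\in\mathcal S_f}y_z .$$
The vectors $y_z$ do not depend on the draw of $\mathcal S_f$. The variance formula for sampling without replacement gives
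$$\mathbb E_{\mathcal S_f}\|Z\|^2\le\frac{f^2(f-k)}{k(f-1)}\,a_h^2\le4h^2a_h^2=4hN\sigma^2,\tag{5}$$
which proves (b). ∎

The next lemma shows that a small change of weights nearly recovers the clean gradient at every point.

**Lemma 5.** *For every $\theta$, the corresponding matrix $Y$ of Algorithm 1 admits a vector $u^\circ$ with $\|u^\circ\|^2\le2m$ and*
$$\|Y(\mathbf 1+u^\circ)-\nabla F(\theta)\|\le B+H+\tfrac\mu4\|\theta-\theta^\star\|.$$

*Proof.* Let $\tau=\tau_{\mathcal S_r,a_m}(\theta)$. Let $J$ be the set of clean samples with $\|g_z(\theta)\|>\tau$, so $|J|\le2m$. Put $\lambda=\min\{1,\sigma/\sqrt V\}$. Set $u^\circ_z=-1$ on the unreported outliers,
$$u^\circ_z=\frac{\min\{\|g_z(\theta)\|-\tau,\ \lambda c_z\}}\tau\quad\text{for }z\in J,$$
and $u_z^\circ=0$ elsewhere. Then $\|u^\circ\|^2\le m+\lambda^2NV/a_m^2\le2m$.

The outliers now have weight zero, and the clean gradients outside $J$ are exact. For $z\in J$, the reweighted gradient differs from $g_z(\theta)$ in norm by
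$$\big(\|g_z(\theta)\|-\tau-\lambda c_z\big)_+\le\big(\|g_z(\theta^\star)\|-c_z\big)+(1-\lambda)c_z+L\|\theta-\theta^\star\|.$$
Sum over $J$ and divide by $N$. The three terms contribute at most $B$, $(1-\lambda)\sqrt{2mV/N}=H$ and $\frac{2mL}N\|\theta-\theta^\star\|$, respectively. ∎

Put $w:=mW(\theta^\star)/N$ and $w_t:=mW(\theta_t)/N$. Lemma 4(a) gives
$$m\|Y_t\|_F^2\le2w_t .\tag{6}$$

**Lemma 6.** *Fix the data, a point $\tilde\theta$ and a number $b\ge G(\tilde\theta)$. Let $x_t=\theta_t-\tilde\theta$ and $A_t=\langle\nabla F(\theta_t)-\nabla F(\tilde\theta),x_t\rangle$. Suppose that at every step*
$$\mathbb E\big[\langle Y_t(\mathbf 1+u_t),x_t\rangle\mid\theta_t\big]\ge A_t-\tfrac\mu4\|x_t\|^2-b\|x_t\|-4s\sqrt{w_t}.\tag{7}$$
*Then $\mathbb E\|\theta_K-\theta^\star\|^2\lesssim\eta^2+D$, where*
$$D:=\frac{b^2}{\mu^2}+\frac w{\mu^2(1+\varepsilon)}+(1+\varepsilon)s^2 .$$

*Proof.* Apply co-coercivity to each clean loss. It gives $W(\theta_t)\le2W(\tilde\theta)+2LA_t$ and $W(\tilde\theta)\le2W(\theta^\star)+2\kappa b^2$. Since $m/N\le1/(49\kappa)$,
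$$w_t\le4w+\frac{4b^2+2\mu A_t}{49}.\tag{8}$$
Co-coercivity of $F$ also gives $\|\nabla F(\theta_t)\|^2\le2b^2+2LA_t$.

We first bound the second moment of the step. By (6), $\|Y_tu_t\|\le2\sqrt{w_t}$ and $\mathbb E[\|Y_t\xi_t\|^2\mid\theta_t]\le8\kappa w_t$. With Lemma 4(a) and (8),
$$\mathbb E\big[\|Y_t(\mathbf 1+u_t+\xi_t)\|^2\mid\theta_t\big]\le2\|\nabla F(\theta_t)\|^2+49\kappa w_t\le6LA_t+\kappa(8b^2+196w).$$

Next we bound the drift. We use $A_t\ge\mu\|x_t\|^2$, inequality (8), and
$$b\|x_t\|\le\frac\mu{12}\|x_t\|^2+\frac{3b^2}\mu,\qquad4s\sqrt{w_t}\le\frac{w_t}{\mu(1+\varepsilon)}+4\mu(1+\varepsilon)s^2 .$$
Since $\frac23-\frac2{49}\ge\frac58$, the right side of (7) is at least $\frac58A_t-4\mu D$.

Expanding $\|x_{t+1}\|^2$ and using $\gamma_t\le1/(24L)$ now yields
$$\mathbb E\|x_{t+1}\|^2\le(1-\gamma_t\mu)\,\mathbb E\|x_t\|^2+9\gamma_t\mu D+196\gamma_t^2\kappa w .$$
Let $Q=48\kappa\,\mathbb E\|x_0\|^2+784\kappa w/\mu^2$. The inequality $(1-\frac2p)\frac1p+\frac1{p^2}\le\frac1{p+1}$ gives, by induction,
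$$\mathbb E\|x_t\|^2\le9D+\frac Q{t+48\kappa}.$$
We have $K+48\kappa\ge2\kappa(1+\varepsilon)$ and $\|\tilde\theta-\theta^\star\|\le b/\mu$. Moreover, (4), Lemma 4(a) and $\rho\le\eta$ give $\mathbb E\|x_0\|^2\lesssim\eta^2+(b^2+w)/\mu^2$. The claim follows. ∎

*Proof of Theorem 2.*

**Unlearning analysis.** Compare the actual and reference runs through the transcript
$$(\theta_0,\ u_0+\xi_0,\ \dots,\ u_{K-1}+\xi_{K-1}).$$
Both runs turn it into $\theta_K$ by the same map, which depends on the data only through $\mathcal S_r$.

By Lemma 3, both means of $\theta_0$ lie within $\rho$ of the zero of $\Phi_{\mathcal S_r}$. The first entry therefore costs at most
$$\frac{2qd\rho^2}{\eta^2}=\frac{q\min\{1,\varepsilon\}}{2N}.\tag{9}$$
Given the past, each later entry is Gaussian with covariance $4\kappa mI$ and mean $u_t$ or zero. It costs at most $q/(4\kappa)$. As $K\le2\kappa\varepsilon$, the total is at most $q\varepsilon$ in either direction.

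**Utility analysis.** We allow any $s\ge0$ here. Let $k\ge1$, and take $u^\circ$ from Lemma 5 at $\theta_t$. The choice of $u_t$ gives
$$\langle Y_tu_t,x_t\rangle\ge\langle Y_tu^\circ,x_t\rangle-2\sqrt{2m}\,\|Y_t^\top\zeta_t\|.$$
By (6), the subtracted term has conditional mean at most $4s\sqrt{w_t}$. We also have
$$\langle\nabla F(\theta_t),x_t\rangle\ge A_t-G(\tilde\theta)\|x_t\|,\qquad\|\theta_t-\theta^\star\|\le\|x_t\|+G(\tilde\theta)/\mu .$$
Lemma 5 thus gives (7) with $b=B+H+2G(\tilde\theta)$. By (4) and Lemma 4(b),
$$\mathbb E_{\mathcal S_f}b^2\lesssim B^2+H^2+\|\bar g\|^2+h\sigma^2/N .$$
Neither this bound nor $w$ depends on the outliers. Lemmas 6 and 2 therefore give
$$\mathrm{Err}\lesssim\eta^2\Big(h+\frac m{1+\varepsilon}\Big)+(1+\varepsilon)s^2 .\tag{10}$$

For an empty request, $u_t=0$. Apply Lemma 6 with $\tilde\theta=\theta^\star$, $s=0$ and $b=2\|\bar g\|+\frac52\sqrt w$. Condition (7) holds because $\Phi_{\mathcal S_r}-\nabla F$ is $\frac\mu4$-Lipschitz and $\|\Phi_{\mathcal S_r}(\theta^\star)\|\le b$. The error is $O(m\eta^2)$. This covers the reference model, and also $k=0$, where $h=m$.

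**Complexity analysis.** By (4) and Lemmas 2 and 4, the zeros of $\Phi_{\mathcal S}$, $\Phi_{\mathcal S_r}$ and $\Psi$ have expected squared distance $O(f\eta^2)$ to $\theta^\star$, for worst-case outliers. Lemma 3, Jensen's inequality and $\kappa\le n$ give the stated logarithmic numbers of iterations. The reweighting loop adds $K\le2\kappa\varepsilon$ more.

The maximizer $u_t$ is a rescaling of $Y_t^\top(\theta_t-\tilde\theta+\zeta_t)$. Each iteration thus needs a constant number of passes over the data and one linear-time selection. It stores $O(n)$ scalars and $O(1)$ vectors in $\mathbb R^d$. ∎

## D Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Replacing one report changes $\Psi$ by at most $2ma_h/(kN)$ at every point. By Lemma 3, the two targets are at distance at most
$$\frac{8m\eta}{3k\sqrt h}+2\rho\le5\eta\sqrt{\frac hk},$$
where we used $m^2/k\le2h^2$ and $k\le N$.

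The output is a randomized function of $\mathcal S_r$, $\theta_0$ and the $K$ independent Gaussian vectors $\tilde\theta-\zeta_t$. The bound (9) applies to $\theta_0$ as before. So the divergence is at most
$$\frac q{2N}+\frac{25qKh\eta^2}{2ks^2}\le q\varepsilon'.$$
In (10), the choice $\varepsilon=\sqrt k$ gives $m/(1+\varepsilon)\le h$ and $(1+\varepsilon)s^2\le100\kappa h\eta^2/\varepsilon'$. ∎

*Proof of Corollary 2.* Appendix C uses the reporting law only in (5), and otherwise needs only $\sqrt m\le h\lesssim f$. Suppose $f'\ge f-r$ outliers can be reported, and clip at $a=a_{h+r}$. Then $\|\mathbb EZ\|\le2ra$.

The variance of $Z$ is zero if $f'=k$. Otherwise it is at most $\frac{f^2(f'-k)}{k(f'-1)}a^2\le4h^2a^2$, since this fraction is nondecreasing in $f'$. Hence $\mathbb E\|Z\|^2\le4(h+r)^2a^2$, which is (5) with $h+r$ in place of $h$.

The bounds of Theorem 1 persist, because the adversary need not silence anything. For $r\ge1$, put all reportable outliers at zero. Draw the clean samples and $r$ silent outliers as in the proof of (3), with $r$ in place of $m$ and $M=1$. The entire input is now determined by the count at $R\mathbf e_1$. Thus $I(v;\hat\theta)\le\ln4$ without any certificate, and the computation leading to (3) gives $\sup_{\mathcal D}\mathrm{Err}\gtrsim r\eta^2$. ∎
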